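# Differentially Private Active-Set Localization for Composite Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private coordinate descent (DP-CD) uses coordinate-wise regularity to solve composite empirical risk minimization problems. Its error bound still grows polynomially with the dimension, and it requires $\delta>0$. We introduce Differentially Private Active-set Localization (DP-AL), which improves this bound and covers every $\delta\ge0$. Its rate combines the $\ell_{2/3}$, $\ell_1$ and $\ell_2$ (quasi-)norms of the large, intermediate and small normalized Lipschitz constants $a_j$. We prove lower bounds for smooth losses with arbitrary constants. They match up to a constant factor when $\delta$ is polynomially small, and up to $O(\log^{3/2}p)$ in dimension $p$ for smaller $\delta$. In particular, pure privacy allows a dimension-free rate of order $1/(n\epsilon)$ if and only if $\sum_j a_j^{2/3}<\infty$. DP-AL can be implemented with accelerated proximal coordinate descent.

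## 1 Introduction

A model fitted to personal records can reveal them unless training is designed to prevent it. Differential privacy (DP) is the usual safeguard. We study what it costs in the composite empirical risk minimization (ERM) problem
$$
w^*\in\arg\min_{w\in\mathbb R^p}\big\{F(w)=f(w)+\psi(w)\big\},\qquad f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i). \tag{1}
$$
Here $D=(d_1,\dots,d_n)\in\mathcal X^n$ is the dataset, $\ell$ is convex in $w$, and $\psi(w)=\sum_j\psi_j(w_j)$ is a convex regularizer.

Mangold, Bellet, Salmon and Tommasi (2022) analyzed (1) in terms of coordinate-wise Lipschitz constants $L_j$ and smoothness constants $M_j$. Write $a_j=L_j/\sqrt{M_j}$. Their main result (Theorem 3.3 there) bounds the excess risk of DP-CD by $\widetilde O(R_M\Phi_{\rm CD})$ for convex objectives and by $\widetilde O(\Phi_{\rm CD}^2/\mu)$ for $\mu$-strongly convex ones. The quantity $R_M$ measures the initial distance to the solution, and
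$$
\Phi_{\rm CD}=\frac{\sqrt{p\log(1/\delta)}\,\|a\|_2}{n\epsilon}.
$$
Their matching lower bound needs evenly spread $L_j$. They conjectured that one can do better when a few constants dominate, and they left optimality under smoothness open.

In the convex case, a method of Asi et al. (2021a) already replaces $\sqrt p\|a\|_2$ by $\|a\|_1$. Both methods rely on Gaussian noise and give nothing for $\delta=0$. For pure DP, the ERM bounds we know of grow polynomially with $p$, however fast the $a_j$ decay.

We show that the coordinates fall into three groups. The $\log(1/\delta)$ coordinates with largest $a_j$ are best handled with pure DP and cost their $\ell_{2/3}$ quasi-norm. The next ones are best handled with Gaussian noise and cost their $\ell_1$ norm. The rest are not worth estimating and cost their $\ell_2$ norm. The difficulty is that a general loss couples the coordinates, so the minimizer does not inherit the coordinate-wise sensitivities of the gradient. We overcome this by regularizing a growing set of coordinates, with weights that increase faster than the size of the set.

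Our contributions are the following.

1. We give an algorithm that replaces $\Phi_{\rm CD}$ by the quantity $\Phi\le 2\Phi_{\rm CD}$ defined in (2), with no hidden logarithms. It satisfies $\Phi\le3\|a\|_{2/3}/(n\epsilon)$ even for $\delta=0$.
2. We prove lower bounds for smooth losses and arbitrary $L$ and $M$. They determine the minimax risk up to constants for polynomially small $\delta$, and up to $O(\log^{3/2}p)$ down to $\delta=0$.
3. We give an implementation that needs $\widetilde O(p\sqrt{1+1/\mu})$ partial derivatives in the strongly convex case. DP-CD uses $\widetilde O(p(1+1/\mu))$.

Section 2 fixes notation. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bounds. Section 5 covers implementation, Section 6 earlier work, and Section 7 what remains open. Complete proofs are in the appendices.

## 2 Preliminaries

**Norms.** For a positive diagonal matrix $A$, let $\|w\|_A^2=\sum_jA_jw_j^2$. For $q>0$, let $\|a\|_q=(\sum_j|a_j|^q)^{1/q}$. For a real interval $I$, the vector $a_I$ keeps the entries with index in $I$ and is zero elsewhere. The entrywise product is $a\circ b$. The symbols $\lesssim$, $\gtrsim$ and $O$ hide universal constants only.

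**Regularity assumptions.** The regularizer is proper, closed, convex, separable and independent of the data. Each $\ell(\cdot;d)$ is a finite convex function. It is *$L$-component-Lipschitz* on $\operatorname{dom}\psi$: changing $w_j$ by $t$ changes the loss by at most $L_j|t|$. A differentiable $f$ is *$M$-component-smooth* if, for all $v,w$,
$$
f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\tfrac12\|w-v\|_M^2 .
$$
We call $F$ *$\mu$-strongly convex* if $F-\frac\mu2\|\cdot\|_M^2$ is convex. We write $F^*=F(w^*)$ and, for a starting point $w^0$,
$$
R_M=\max\big\{\|w^0-w^*\|_M,\ \sqrt{F(w^0)-F^*}\big\}.
$$

The positive constants $L_j,M_j$ are public. We order the coordinates so that $a_1\ge\dots\ge a_p$, and set $a_j=0$ for $j>p$. The change of variables $w\mapsto M^{1/2}w$ turns $(L,M)$ into $(a,I)$. **The algorithm and all proofs use these rescaled variables.**

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
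$$
\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta
$$
for all events $S$ and all $D,D'$ that differ in one record. Both parameters add under adaptive composition. For datasets that differ in $r$ records, the inequality holds with $(r\epsilon,re^{r\epsilon}\delta)$; this is group privacy (Dwork and Roth, 2014). Throughout, $0<\epsilon\le1$, $0\le\delta<1/3$, and $N:=n\epsilon\ge1$.

**The rate.** With the convention $\log(1/0)=\infty$, let
$$
k_1=\min\{\log(1/\delta),N\},\qquad k_2=N^2/k_1 ,
$$
so that $1\le k_1\le N\le k_2$. Define
$$
\Phi=\Phi(a)=\underbrace{\frac{\|a_{[1,k_1]}\|_{2/3}}{N}}_{\Phi_1}+\underbrace{\frac{\sqrt{k_1}\,\|a_{(k_1,k_2]}\|_1}{N}}_{\Phi_2}+\underbrace{\|a_{(k_2,\infty)}\|_2}_{\Phi_3}. \tag{2}
$$
For $\delta=0$ we have $k_1=k_2=N$ and $\Phi_2=0$.

## 3 Differentially Private Active-Set Localization

### 3.1 Private Localization on Growing Active Sets

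Each stage solves a regularized problem without noise and releases a noisy copy of the solution on an active set of coordinates. It then adds a quadratic penalty that pulls these coordinates toward the released values. The active set doubles from one stage to the next.

Let $\tau=\lfloor\log_2k_1\rfloor$ and $T=\lfloor\log_2k_2\rfloor+1$. For $0\le t\le T$, define
$$
S_t=\{j\in[p]:j<2^{t+1}\},\qquad A_{t,j}=\max\{1,2^t/j\}^4,\qquad s_t=\|a\|_{A_t^{-1}} .
$$
Then $A_0=I$ and $A_t\preceq A_{t+1}\preceq16A_t$, and $A_{t+1}-A_t$ is supported on $S_t$. The privacy budget is divided according to
$$
\omega_t=\frac{\min\{2^t,\sqrt{k_12^t}\}}{N},\qquad y_t=\omega_ts_t,\qquad Y_1=\Big(\sum_{t=0}^{\tau}y_t^{2/3}\Big)^{3/2},\qquad Y_2=\sum_{t=0}^Ty_t .
$$
Given $\lambda>0$ and a budget fraction $\gamma\in(0,1]$, put
$$
\Delta_t=\frac{4s_t}{\lambda n},\qquad \epsilon_t=\frac{\gamma\epsilon}{2}\Big(\frac{y_t}{Y_1}\Big)^{2/3},\qquad \rho_t=\frac{\gamma^2\epsilon^2}{25k_1}\,\frac{y_t}{Y_2}. \tag{3}
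$$

> **Algorithm 1 (DP-AL).** Input: $w^0$, $\lambda>0$, an integer $Q\ge1$.
>
> For $q=1,\dots,Q$, set $w^q=\mathrm{Localize}(w^{q-1},\,2^{q-Q-1})$. Return $w^{priv}=w^Q$.
>
> **Localize$(\bar w,\gamma)$.** Set $\Psi_0=\psi+\frac\lambda2\|\cdot-\bar w\|_2^2$. For $t=0,\dots,T-1$:
>
> 1. Let $v^t$ be the minimizer of $F_t=f+\Psi_t$. Compute $\tilde v^t$ with $\|\tilde v^t-v^t\|_{A_t}\le\Delta_t/4$.
> 2. Draw $\xi^t\in\mathbb R^{S_t}$. If $t\le\tau$, use the density proportional to $\exp(-\epsilon_t\|\xi\|_2/\Delta_t)$. Otherwise use $\mathcal N\big(0,\frac{\Delta_t^2}{2\rho_t}I\big)$.
> 3. Release $z^t_j=\tilde v^t_j+\xi^t_j/\sqrt{A_{t,j}}$ for $j\in S_t$.
> 4. Set $\Psi_{t+1}(w)=\Psi_t(w)+\frac\lambda2\sum_{j\in S_t}(A_{t+1,j}-A_{t,j})(w_j-z^t_j)^2$.
>
> Return the minimizer of $\Psi_T$.

Step 1 may use any solver that depends only on $D$, $\Psi_t$ and fresh randomness, and that always meets the tolerance. Section 5 gives one. The final minimization does not access the data.

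### 3.2 Privacy Guarantees

**Theorem 3.1.** *For all $\lambda$ and $Q$, DP-AL is $(\epsilon,\delta)$-DP.*

*Sketch of proof (complete proof in Appendix B).* Given the earlier releases, $\tilde v^t$ has sensitivity $\Delta_t$ in the $A_t$-norm. The pure stages use at most half of the budget, and the Gaussian stages at most the other half. ∎

Privacy does not depend on $F$ being strongly convex, because the algorithm supplies the curvature it needs.

### 3.3 Utility Guarantees

**Theorem 3.2.** *Let $\ell(\cdot;d)$ be convex and $L$-component-Lipschitz for all $d$, and let $R>0$ be a public upper bound on $\|w^0-w^*\|_M$. For all $\epsilon\in[1/n,1]$ and $\delta\in[0,1/3)$, the following holds.*

1. *With $\lambda=\Phi/R$ and $Q=1$,*
$$
\mathbb E[F(w^{priv})-F^*]=O(R\,\Phi).
$$
2. *If $F$ is $\mu$-strongly convex, then with $\lambda=\mu/8$ and $Q=\lceil\log_2(2+\mu R/\Phi)\rceil$,*
$$
\mathbb E[F(w^{priv})-F^*]=O(\Phi^2/\mu).
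$$

*Smoothness is not required.*

*Sketch of proof (complete proof in Appendix C).* We follow the optimal value $\min F_t$. Stage $t$ raises it by $O(\lambda\mathbb E\|\xi^t\|_2^2)$, and these increments sum to $O((Y_1^2+Y_2^2)/(\gamma^2\lambda))$. The weights $A_t$ suppress the contribution of earlier coordinates to $s_t$ faster than $\omega_t$ grows. This gives $Y_1+Y_2\lesssim\Phi$. Under strong convexity, each call to Localize contracts the previous error. ∎

### 3.4 Comparison with DP-CD and Other Methods

**Table 1.** Excess risk bounds under coordinate-wise assumptions, with $N=n\epsilon$.

| Method | Privacy | Convex | Strongly convex |
|---|---|---|---|
| DP-CD (Mangold et al., 2022) | $\delta>0$ | $\widetilde O\big(R_M\sqrt{p\log(1/\delta)}\lVert a\rVert_2/N\big)$ | $\widetilde O\big(p\log(1/\delta)\lVert a\rVert_2^2/(\mu N^2)\big)$ |
| Asi et al. (2021a) | $\delta>0$ | $O\big(R\sqrt{\log(1/\delta)}\lVert a\rVert_1/N\big)$ | – |
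| Bassily et al. (2014) | $\delta=0$ | $O\big(Rp\lVert a\rVert_2/N\big)$ | $\widetilde O\big(p^2\lVert a\rVert_2^2/(\mu N^2)\big)$ |
| DP-AL | $\delta\ge0$ | $O(R\Phi)$ | $O(\Phi^2/\mu)$ |

Appendix D shows that
$$
\Phi\le\min\Big\{\frac{3\|a\|_{2/3}}N,\ \frac{2\sqrt{\log(1/\delta)}\,\|a\|_1}N,\ 3\|a\|_2\Big\}. \tag{4}
$$
Since $\|a\|_{2/3}\le\sqrt p\|a\|_1\le p\|a\|_2$, Theorem 3.2 implies every bound in the table.

**Balanced.** If the $a_j$ are equal and $\log(1/\delta)\le p\le k_2$, then $\Phi$ and $\Phi_{\rm CD}$ have the same order.

**Unbalanced.** Let $a_j=j^{-\nu}$ and $p\ge2k_2$. Summing in (2) gives, up to constants depending on $\nu$,
$$
\Phi\asymp\begin{cases}1/N,&\nu>3/2,\\ k_1^{3/2-\nu}/N,&1<\nu<3/2,\\ (\sqrt{k_1}/N)^{2\nu-1},&1/2<\nu<1.\end{cases}
$$
In all three cases $\Phi_{\rm CD}\asymp\sqrt{p\log(1/\delta)}/N$.

The gain is largest under pure DP. Take $\nu=2$. The bound of Bassily et al. is of order $p/N$. One can do better by keeping $k$ coordinates, running the method of Asi et al., and converting it to pure DP as in Lin et al. (2025). Up to logarithms this gives $\sqrt k/N+k^{-3/2}$, which is at best of order $N^{-3/4}$. DP-AL attains $1/N$.

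## 4 Lower Bounds

Let $k_0=\log(eN)$. Define $\underline\Phi=\underline\Phi_1+\Phi_2+\Phi_3$, where
$$
\underline\Phi_1=\frac1N\max\Big\{\|a_{[1,k_0]}\|_{2/3},\ \max_{1\le k\le k_1}k^{3/2}a_k\Big\}.
$$

**Theorem 4.1.** *Let $n\ge20$, $\epsilon\in[1/n,1]$ and $0\le\delta\le n^{-2}$. Let $p,L,M$ and $R,\mu>0$ be arbitrary. In each case below, there is a convex, $L$-component-Lipschitz, $M$-component-smooth loss for which the statement holds for every $(\epsilon,\delta)$-DP algorithm.*

1. *With $\psi=0$ and $w^0=0$, some dataset has $R_M\le R$ and*
$$
\mathbb E[F(w^{priv})-F^*]\gtrsim\min\{R^2,R\,\underline\Phi\}.
$$
2. *With $\psi=\frac\mu2\|\cdot\|_M^2$, some dataset has*
$$
\mathbb E[F(w^{priv})-F^*]\gtrsim\underline\Phi^2/\mu .
$$

*Moreover, with $\log_+=\max\{0,\log\}$,*
$$
\underline\Phi\le\Phi\le\Big(2+\log_+\frac{\min\{p,k_1\}}{k_0}\Big)^{3/2}\underline\Phi. \tag{5}
$$

The proof is in Appendix E. The term $R^2$ is attained by returning $w^0$. Together, Theorems 3.2 and 4.1 have three consequences.

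- **Exact rates.** Suppose $N^{-C}\le\delta\le n^{-2}$ for a constant $C$, for example $\delta=n^{-2}$ and $\epsilon\ge n^{-1/2}$. Then the factor in (5) is bounded. For all $L$ and $M$, the minimax risks over smooth problems are
$$
\Theta\big(\min\{R^2,R\Phi\}\big)\qquad\text{and}\qquad\Theta\big(\Phi^2/\mu\big).
$$
Thus the DP-CD rate is optimal in the strongly convex case exactly when $\Phi_{\rm CD}\asymp\Phi$. The same holds in the convex case when $\Phi\le R$.
- **Smaller $\delta$.** Down to $\delta=0$, the factor in (5) is at most $(2+\log p)^{3/2}$. For $a_j=j^{-\nu}$ with $\nu\ge0$ and $\nu\ne3/2$, the quantities $\Phi_1$ and $\max_{k\le k_1}k^{3/2}a_k/N$ have the same order. The rates are then exact up to constants depending on $\nu$.
- **Dimension-free pure DP.** Fix $R$ and a nonincreasing positive sequence $(a_j)_{j\ge1}$. The convex minimax risk under $\epsilon$-DP is at most $C_a/(n\epsilon)$ for all $p$ and $n$, with $C_a<\infty$, if and only if $\sum_ja_j^{2/3}<\infty$. Sufficiency follows from (4). For necessity, fix $p$ and let $N\to\infty$, so that eventually $\underline\Phi=\|a_{[1,p]}\|_{2/3}/N\le R$.

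## 5 DP-AL in Practice

Each $\Psi_t$ is $\psi$ plus a diagonal quadratic. It is therefore separable, and its proximal operator reduces to that of $\psi$. Step 1 can thus be carried out by non-private proximal coordinate descent.

**Proposition 5.1.** *Suppose that $f$ is $M$-component-smooth for every dataset. Then DP-AL can be run with an expected number*
$$
O\Big(QT\,p\sqrt{1+1/\lambda}\;\log(2+n^2/\lambda)\Big)
$$
*of partial derivatives of $f$ and scalar proximal steps.*

The proof is in Appendix F. The count is $\widetilde O(p\sqrt{1+R/\Phi})$ in the convex case and $\widetilde O(p\sqrt{1+1/\mu})$ in the strongly convex case.

Unlike the iterates of DP-CD, the inner iterates and the running time must be kept secret. Only the $z^t$ and $w^q$ may be published. Our privacy proof also uses convexity of the loss. We have not optimized constants, and we report no experiments.

## 6 Related Work

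**Private coordinate descent.** Our setting is that of Mangold et al. (2022). Maranjyan et al. (2024) add block and importance sampling for $\psi=0$. When coordinate $j$ is sampled with probability $P_j$, their convex bound is $\|a\|_2\|w^0-w^*\|_{MP^{-1}}\sqrt{\log(1/\delta)}/N$. This rate also follows from Theorem 3.2 and (4), applied with $MP^{-1}$ in place of $M$, because $\sum_ja_j\sqrt{P_j}\le\|a\|_2$. The greedy method of Mangold et al. (2023) measures distances in a weighted $\ell_1$ norm, and its guarantees are not comparable with ours.

**Anisotropic gradients.** The closest result is that of Asi et al. (2021a). Besides the upper bound in Table 1, they prove a lower bound of order $\|a\|_1/(N\log p)$ on the unit ball when $p\le N^2$. Our terms $\Phi_2$ and $\Phi_3$ correspond to their noise allocation combined with truncation. The main new part of our upper bound is $\Phi_1$. Li et al. (2022) obtain dimension-free bounds for $\delta>0$ under restricted Lipschitz continuity. Lowy (2026) studies pure DP with heavy-tailed gradients.

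For the release of a single vector, the exponents $2/3$ and $1$ are known from optimizing Laplace and Gaussian noise scales (Muthukrishnan and Kalyani, 2025; see also Aumüller et al., 2024). Splitting a linear query into subspaces of geometrically varying dimension goes back to Hardt and Talwar (2010).

**Localization.** We build on output perturbation (Chaudhuri et al., 2011), iterative localization and restarts (Feldman et al., 2020; Asi et al., 2021b), and accumulated quadratic penalties (Allen-Zhu, 2018; Arora et al., 2023). These methods regularize all directions equally. We add the growing active set and the coordinate-dependent weights.

**Lower bounds.** Lemma E.3 is a weighted fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). It replicates records as in Steinke and Ullman (2016). The averaging step in Lemma E.2 follows the reduction to data-independent noise of Bhaskara et al. (2012). Reducing ERM to mean estimation follows Bassily et al. (2014).

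## 7 Conclusion and Discussion

DP-AL improves both parts of the DP-CD utility theorem and extends them to pure DP. For polynomially small $\delta$, its rate is minimax optimal for all Lipschitz and smoothness constants. One gap remains. When both $p$ and $\log(1/\delta)$ are much larger than $\log N$, our bounds can differ by the factor in (5), squared in the strongly convex case. We have not determined the exact rate there.

## Appendix A. Lemma on Sensitivity

By construction, $\Psi_t$ is $\psi$ plus a nonnegative quadratic with Hessian $\lambda A_t$. Hence $\Psi_t$ and $F_t=f+\Psi_t$ are $\lambda$-strongly convex in the $A_t$-norm for $0\le t\le T$, and each has a unique minimizer.

**Lemma A.1.** *Fix $\Psi_t$.*

1. *The minimizers $v,v'$ of $F_t$ for two neighboring datasets satisfy $\|v-v'\|_{A_t}\le\Delta_t/2$.*
2. *The minimizer $u$ of $\Psi_t$ satisfies $F_t(u)-\min F_t\le s_t^2/(2\lambda)$.*

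*Proof.* The domain of $\psi$ is a product of intervals. For $w,w'$ in it, we change one coordinate at a time and apply Cauchy–Schwarz:
$$
|\ell(w;d)-\ell(w';d)|\le\sum_ja_j|w_j-w_j'|\le s_t\|w-w'\|_{A_t}.
$$
The difference of the two objectives $F_t,F_t'$ is therefore $(2s_t/n)$-Lipschitz. Strong convexity gives
$$
\lambda\|v-v'\|_{A_t}^2\le[F_t(v')-F_t(v)]+[F_t'(v)-F_t'(v')]\le\frac{2s_t}n\|v-v'\|_{A_t},
$$
which proves the first claim. For the second,
$$
F_t(u)-F_t(v)\le s_t\|u-v\|_{A_t}-\frac\lambda2\|u-v\|_{A_t}^2\le\frac{s_t^2}{2\lambda}.\qquad∎
$$

## Appendix B. Proof of Theorem 3.1

We use four facts about the Rényi divergence $D_\alpha$ of order $\alpha>1$ (Mironov, 2017).

- Gaussians with covariance $s^2I$ and means at distance $\Delta$ have divergence $\alpha\Delta^2/(2s^2)$.
- An $\epsilon'$-DP mechanism has divergence at most $\epsilon'$ on neighboring datasets.
- Divergence bounds add under adaptive composition.
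- A divergence bound $\epsilon'$ implies $(\epsilon'+\log(1/\delta)/(\alpha-1),\delta)$-DP.

Condition on all earlier releases. This fixes $\Psi_t$. By Lemma A.1 and the tolerance in step 1, any two solver outputs on neighboring datasets are within $\Delta_t$ in the $A_t$-norm. The restrictions of $A_t^{1/2}\tilde v^t$ to $S_t$ are then within Euclidean distance $\Delta_t$.

For fixed solver outputs, the two laws of $z^t$ thus have density ratio at most $e^{\epsilon_t}$ if $t\le\tau$, and divergence at most $\alpha\rho_t$ otherwise. Both bounds survive averaging over the solver's randomness. For the second, this is the joint convexity of $\exp((\alpha-1)D_\alpha)$.

The fractions $\gamma=2^{q-Q-1}$ sum to less than one, and so do their squares. Over the whole run, the pure stages therefore have $\sum\epsilon_t\le\epsilon/2$, and the Gaussian stages have $\sum\rho_t\le\epsilon^2/(25k_1)$.

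If $k_1=N$, then $\tau=T-1$. There is no Gaussian stage, and the algorithm is $(\epsilon/2,0)$-DP. Otherwise $k_1=\log(1/\delta)$. Taking $\alpha=1+5k_1/\epsilon$ gives privacy parameter at most
$$
\frac\epsilon2+\frac{\epsilon^2}{25k_1}+\frac\epsilon5+\frac\epsilon5\le\epsilon .
$$
The output is a function of the releases, which completes the proof. ∎

## Appendix C. Proof of Utility (Theorem 3.2)

### C.1 Summation Lemma

**Lemma C.1.** $Y_1+Y_2\lesssim\Phi$ *and* $s_T\le Y_2$.

*Proof.* We have $\sqrt2\le\omega_{t+1}/\omega_t\le2$. Also $\omega_T=\sqrt{2^T/k_2}\in(1,\sqrt2]$, so $s_T\le y_T\le Y_2$.

Set $\beta_k=\omega_k2^{k/2}a_{2^k}$ for $0\le k<T$, and $\beta_T=\omega_T\Phi_3$. Split the indices into the blocks $[2^k,2^{k+1})$ for $k<T$, and a last block $[2^T,\infty)\subset(k_2,\infty)$ numbered $T$. On block $k$, the Euclidean norm of $a$ is at most $\beta_k/\omega_k$, and $A_{t,j}^{-1/2}\le\min\{1,4^{k+1-t}\}$. The ratio $\omega_t/\omega_k$ is at most $2^{-(k-t)/2}$ for $t\le k$, and at most $2^{t-k}$ for $t>k$. The triangle inequality gives
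$$
y_t\le4\sum_{k=0}^T2^{-|t-k|/2}\beta_k. \tag{6}
$$

The interval $(2^{k-1},2^k]$ contains at least $2^{k-1}$ integers $j$, and each has $a_j\ge a_{2^k}$. It follows that
$$
\sum_{k\le\tau}\beta_k^{2/3}=N^{-2/3}\sum_{k\le\tau}2^ka_{2^k}^{2/3}\le2\Phi_1^{2/3},
$$
$$
\sum_{\tau+2\le k<T}\beta_k=\frac{\sqrt{k_1}}N\sum_{\tau+2\le k<T}2^ka_{2^k}\le2\Phi_2 .
$$
The first bound implies $\sum_{k\le\tau}\beta_k\le2^{3/2}\Phi_1$. If $\tau+1<T$, then $\beta_{\tau+1}\le2^{3/2}\beta_\tau$. Finally $\beta_T\le\sqrt2\Phi_3$. Hence $\sum_k\beta_k\lesssim\Phi$, and summing (6) over $t$ gives $Y_2\lesssim\Phi$.

For $Y_1$, apply subadditivity of $x\mapsto x^{2/3}$ to (6):
$$
Y_1^{2/3}\lesssim\sum_k\beta_k^{2/3}\sum_{t\le\tau}2^{-|t-k|/3}\lesssim\sum_{k\le\tau}\beta_k^{2/3}+\sum_{k>\tau}2^{-(k-\tau)/3}\beta_k^{2/3}\lesssim\Phi^{2/3}.\qquad∎
$$

### C.2 Localization Lemma

**Lemma C.2.** *There is a universal constant $C$ such that $u=\mathrm{Localize}(\bar w,\gamma)$ satisfies*
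$$
\mathbb E[F(u)]-F^*\le\frac\lambda2\|\bar w-w^*\|_2^2+\frac{C\Phi^2}{\gamma^2\lambda}.
$$

*Proof.* Since $A_{t+1}-A_t\preceq15A_t$,
$$
\min F_{t+1}\le F_{t+1}(v^t)\le\min F_t+\frac{15\lambda}2\sum_{j\in S_t}A_{t,j}(v_j^t-z_j^t)^2 .
$$
The noise is centered and independent of the solver. The last sum therefore has expectation at most $\Delta_t^2/16+\mathbb E\|\xi^t\|_2^2$.

Let $m=|S_t|\le2^{t+1}-1$. For $t\le\tau$, the norm $\|\xi^t\|_2$ has a Gamma law with shape $m$ and scale $\Delta_t/\epsilon_t$. Using (3) and $y_t=2^ts_t/N$,
$$
\mathbb E\|\xi^t\|_2^2=\frac{m(m+1)\Delta_t^2}{\epsilon_t^2}\le\frac{256\,y_t^{2/3}Y_1^{4/3}}{\gamma^2\lambda^2}.
$$
For $t>\tau$ we have $y_t=\sqrt{k_12^t}\,s_t/N$, and
$$
\mathbb E\|\xi^t\|_2^2=\frac{m\Delta_t^2}{2\rho_t}\le\frac{400\,y_tY_2}{\gamma^2\lambda^2}.
$$
In both cases $\mathbb E\|\xi^t\|_2^2\ge\Delta_t^2$. So stage $t$ raises the expected optimal value by at most $8\lambda\mathbb E\|\xi^t\|_2^2$.

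Now sum over $t$, and use $F\le F_T$ and part 2 of Lemma A.1:
$$
\mathbb E[F(u)]\le\min F_0+\frac{8(256Y_1^2+400Y_2^2)}{\gamma^2\lambda}+\frac{s_T^2}{2\lambda}.
$$
The claim follows from $\min F_0\le F^*+\frac\lambda2\|\bar w-w^*\|_2^2$ and Lemma C.1. ∎

### C.3 Convex Case

With $Q=1$ we have $\gamma=1/2$. For $\lambda=\Phi/R$, Lemma C.2 bounds the excess risk by $(\frac12+4C)R\Phi$. ∎

### C.4 Strongly Convex Case

Let $g_0=\mu R^2/2$, and let $g_q=\mathbb E[F(w^q)]-F^*$ for $q\ge1$. Then $\mathbb E\|w^q-w^*\|_2^2\le2g_q/\mu$ for all $q\ge0$. Apply Lemma C.2 conditionally on $w^{q-1}$, with $\lambda=\mu/8$:
$$
g_q\le\frac{g_{q-1}}8+32C\,4^{Q-q}\,\frac{\Phi^2}\mu .
$$
Unrolling gives $g_Q\le8^{-Q}g_0+64C\Phi^2/\mu$. The choice of $Q$ ensures $8^{-Q}\le(\Phi/(\mu R))^2$, so $g_Q\lesssim\Phi^2/\mu$. ∎

## Appendix D. Comparison of Rates

**Proof of (4).** Monotonicity gives $a_j\le j^{-1/q}\|a\|_q$. For $0<q<r$ and real $k\ge1$, it follows that
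$$
\|a_{(k,\infty)}\|_r\le k^{1/r-1/q}\|a\|_q .
$$
Taking $q=2/3$ and $r\in\{1,2\}$ shows that each term of (2) is at most $\|a\|_{2/3}/N$. Taking $(q,r)=(1,2)$ gives $\Phi_3\le\sqrt{k_1}\|a\|_1/N$. Hölder's inequality gives $\Phi_1+\Phi_2\le\sqrt{k_1}\|a\|_1/N$. It also gives $\Phi_1\le k_1\|a\|_2/N\le\|a\|_2$ and $\Phi_2\le\sqrt{k_1k_2}\|a\|_2/N=\|a\|_2$. ∎

**Proof of (5).** The hypotheses of Theorem 4.1 imply $1\le k_0\le k_1$. Also $k^{3/2}a_k\le\|a_{[1,k]}\|_{2/3}$. Hence $\underline\Phi_1\le\Phi_1$. Conversely,
$$
\Phi_1^{2/3}\le\underline\Phi_1^{2/3}\Big(1+\sum_{k_0<j\le\min\{p,k_1\}}\frac1j\Big)\le\underline\Phi_1^{2/3}\Big(2+\log_+\frac{\min\{p,k_1\}}{k_0}\Big).\qquad∎
$$

## Appendix E. Proof of Lower Bounds

We assume the hypotheses of Theorem 4.1. Records are vectors $x_i\in[-1,1]^p$, and $\bar x$ is their mean.

### E.1 Weighted Means and Accuracy

**Proposition E.1.** *Let $\hat x$ be a $(2\epsilon,2\delta)$-DP estimator. Suppose that, for every dataset,*
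$$
\Pr\big[\|a\circ(\hat x-\bar x)\|_2>\eta\big]\le1/100 .
$$
*Then $\eta\gtrsim\underline\Phi(a)$.*

We prove this in Sections E.1–E.3. Clipping cannot increase the error, so we may assume $\hat x\in[-1,1]^p$.

First suppose $N<e^{17}$. Let $r=\lfloor1/\epsilon\rfloor\in[1/(2\epsilon),n]$. Compare the all-zero dataset with the one in which $r$ records are replaced by the all-ones vector. If $2\eta<r\|a\|_2/n$, their sets of accurate outputs are disjoint. Group privacy then gives $0.99\le e^2(0.01+2r\delta)\le0.11e^2$, which is false. Hence $\eta\ge\|a\|_2/(4N)\gtrsim\Phi$ by (4).

For the rest of the proof of the proposition, assume $N\ge e^{17}$. Then $k_1\ge k_0\ge18$.

Given any distribution over datasets, let $G$ be the event $\|a\circ(\hat x-\bar x)\|_2\le\eta$. Define
$$
\sigma_j=\min\Big\{2,\ 10\sqrt{\mathbb E[(\hat x_j-\bar x_j)^2\mathbf 1_G]}\Big\}.
$$
The definition of $G$ and Markov's inequality give
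$$
\|a\circ\sigma\|_2\le10\eta,\qquad\Pr\big[|\hat x_j-\bar x_j|>\sigma_j\big]\le1/50\quad\text{for all }j. \tag{7}
$$

### E.2 Lower Bound for the Leading Coordinates

**Lemma E.2.** $\|a_{[1,k_0]}\|_{2/3}\lesssim N\eta$.

*Proof.* Let $k=\min\{p,\lfloor\log_4(N/20)\rfloor\}$ and $m=\lfloor n/2^k\rfloor$. For each $v\in\{\pm1\}^k$, reserve $m$ records and independently draw $m_v$ uniformly from $\{0,\dots,m\}$. Set the first $m_v$ of these records to $v$, padded with zeros. All other records are zero. Let $Z\in\mathbb R^k$ consist of the first $k$ coordinates of $n(\hat x-\bar x)$.

*The law of $Z$ is almost shift-invariant.* Increasing $m_v$ by one changes one record and adds $v$ to $n\bar x$. Moreover $\Pr[m_v=0]\le2^k/n$. Averaging the privacy inequality over the counts gives, for every Borel set $B$,
$$
\Pr[Z\in B]\le e^{2\epsilon}\Pr[Z\in B+v]+\delta_1,\qquad\delta_1=2\delta+2^k/n .
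$$
Note that $2^k\delta_1\le2\cdot4^k/n\le\epsilon/10$.

*Moving orthants apart.* Fix $u\in\mathbb R^k$. Let $O_v$ be the set of $z$ with $z_j\ge u_j$ where $v_j=1$, and $z_j<u_j$ where $v_j=-1$. These sets partition $\mathbb R^k$. The sets $O_v+v$ are disjoint, and their points satisfy $|z_j-u_j|\ge1$ for all $j$. Summing the previous inequality over $v$, with $B=O_v$, yields
$$
\Pr\big[|Z_j-u_j|\ge1\text{ for all }j\big]\ge e^{-2\epsilon}(1-\epsilon/10)\ge e^{-2.2\epsilon}>1/10. \tag{8}
$$
Put $\zeta_j=n\sigma_j$. Comparing (8) at $u=0$ with (7) shows that $\zeta_j\ge1$ for all $j\le k$.

*Randomizing $u$.* Draw the $u_j$ independently and uniformly from $[-2\zeta_j,2\zeta_j]$. When $|Z_j|\le\zeta_j$, the conditional probability of $|Z_j-u_j|<1$ is $1/(2\zeta_j)$. Let
$$
U=\sum_{j\le k}\frac1{2\zeta_j},\qquad V=\sum_{j\le k}\frac{\mathbf 1\{|Z_j|\le\zeta_j\}}{2\zeta_j}.
$$
Then $0\le V\le U$, and $\mathbb EV\ge0.98U$ by (7). Average (8) over $u$, and bound $e^{-x}$ by its chord on $[0,U]$:
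$$
e^{-2.2\epsilon}\le\mathbb Ee^{-V}\le1-0.98(1-e^{-U}).
$$
The left side exceeds $1/10$, so $U\le2.6$. On this range $U\le3(1-e^{-U})$, and therefore $U\le7\epsilon$. Equivalently, $\sum_{j\le k}1/\sigma_j\le14N$.

Hölder's inequality now gives
$$
\|a_{[1,k]}\|_{2/3}\le\|a\circ\sigma\|_2\sum_{j\le k}\frac1{\sigma_j}\le140N\eta .
$$
Since $N\ge e^{17}$, either $k=p$ or $k\ge k_0/2$. Monotonicity of $a$ then gives $\|a_{[1,k_0]}\|_{2/3}\le2^{3/2}\|a_{[1,k]}\|_{2/3}$. ∎

### E.3 Lower Bound for the Remaining Coordinates

**Lemma E.3.** *For every $h\in[1,k_1/16]$, there is a distribution over datasets whose vector $\sigma$ satisfies, for all $b\in\mathbb R_+^p$,*
$$
\sum_jb_j\Big(\frac14-4\sigma_j\Big)\le\frac{5N}{\sqrt h}\|b\circ\sigma\|_2+5\sqrt h\,\|b\|_2. \tag{9}
$$

*Proof.* Let $r=\lceil h/\epsilon\rceil\le2h/\epsilon$ and $m=\lfloor n/r\rfloor$. Then $m\ge1$ and $n/r\le\min\{2m,N/h\}$.

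Draw $\theta$ uniformly from $[-1,1]^p$. Given $\theta$, draw $X_1,\dots,X_m\in\{\pm1\}^p$ with independent entries and means $\mathbb E[X_{ij}\mid\theta]=\theta_j$. The dataset contains $r$ copies of each $X_i$ and is completed with zeros. Define
$$
\Sigma=\sum_iX_i,\qquad W=\frac nr\hat x-\Sigma=\frac nr(\hat x-\bar x),\qquad\zeta_j=\frac nr\sigma_j\le2m\sigma_j .
$$
By (7), $\Pr[|W_j|>\zeta_j]\le1/50$. Let $\chi_j$ be the projection onto $[-\zeta_j-1,\zeta_j+1]$, and consider the scores
$$
Z_i=\sum_jb_j\,\chi_j(W_j+X_{ij})\,(X_{ij}-\theta_j).
$$

*The scores are large on average.* The coefficient of $b_j$ in $\sum_iZ_i$ equals
$$
\chi_j(W_j)(\Sigma_j-m\theta_j)+\sum_i\big[\chi_j(W_j+X_{ij})-\chi_j(W_j)\big](X_{ij}-\theta_j).
$$
Given $X$, the variables $W$ and $\theta$ are independent. The uniform prior gives $\mathbb E[\theta_j\mid X]=\Sigma_j/(m+2)$, so $|\mathbb E[\Sigma_j-m\theta_j\mid X]|\le2$. The first term thus has expectation at least $-2\mathbb E|\chi_j(W_j)|\ge-2(\zeta_j+1/50)$.

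Each term of the sum over $i$ is nonnegative, because $\chi_j$ is nondecreasing and $X_{ij}(X_{ij}-\theta_j)\ge0$. When $|W_j|\le\zeta_j$, it equals $1-\theta_jX_{ij}$. The latter variable lies in $[0,2]$ and has mean $2/3$. So each term has expectation at least $2/3-1/25$. Altogether,
$$
\frac1m\sum_i\mathbb EZ_i\ge\sum_jb_j\Big(\frac12-4\sigma_j\Big). \tag{10}
$$

*Privacy makes each score small.* Observe that $W+X_i=\frac nr\hat x-\sum_{i'\ne i}X_{i'}$. Let $\hat x'$ be the output when the copies of $X_i$ are replaced by zeros. Let $Z_i'$ be the score obtained by putting $\hat x'$ in place of $\hat x$ in this expression.

Given $\theta$, $\hat x'$ and the other rows, $Z_i'$ is a sum of independent centered terms. With $s=\|b\circ(\zeta+\mathbf 1)\|_2$, Hoeffding's inequality gives $\Pr[Z_i'>u]\le e^{-u^2/(2s^2)}$ for $u\ge0$. Group privacy, applied conditionally on $(\theta,X)$, then gives
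$$
\Pr[Z_i>u]\le\min\{1,e^{4h-u^2/(2s^2)}\}+\delta',\qquad\delta'=2re^{4h}\delta .
$$
Since $4h\le\frac14\log(1/\delta)$, we have $m\delta'\le2n\delta^{3/4}\le2/\sqrt n$. Since $\zeta_j\le4m$, we also have $Z_i\le10m\|b\|_1$. Integrating the tail bound up to this value gives
$$
\mathbb EZ_i\le s\big(\sqrt{8h}+\sqrt{\pi/2}\big)+\frac{20}{\sqrt n}\|b\|_1\le5\sqrt h\,s+\frac14\|b\|_1 .
$$
Finally $s\le(N/h)\|b\circ\sigma\|_2+\|b\|_2$. Combining these bounds with (10) proves (9). ∎

*End of the proof of Proposition E.1.* Suppose that $0\le b\le a$ and that $b$ has at most $N^2/h$ nonzero entries. Then $\sum_jb_j\sigma_j\le(N/\sqrt h)\|b\circ\sigma\|_2$, so (7) and (9) give
$$
\|b\|_1\le\frac{360N\eta}{\sqrt h}+20\sqrt h\,\|b\|_2. \tag{11}
$$

*First term.* Let $k\le\min\{k_1,p\}$ be a positive integer. If $k\ge1600$, apply (11) with $h=k/1600$ and $b=a_k\mathbf 1_{[1,k]}$. The last term equals $\|b\|_1/2$, so $k^{3/2}a_k\lesssim N\eta$. If $k<1600$, the same bound holds because $a_1\lesssim N\eta$ by Lemma E.2. Together with that lemma, this proves $\underline\Phi_1\lesssim\eta$.

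*Second term.* Apply (11) with $h=k_1/16$ and $b=a_{(k_1,k_2]}$. Since $\|b\|_2^2\le a_{\lfloor k_1\rfloor}\|b\|_1$, the last term is at most $\frac12\|b\|_1+\frac{25}2k_1a_{\lfloor k_1\rfloor}$. The bound just proved, at $k=\lfloor k_1\rfloor$, then gives
$$
k_1a_{\lfloor k_1\rfloor}+\|a_{(k_1,k_2]}\|_1\lesssim\frac{N\eta}{\sqrt{k_1}}=\sqrt{k_2}\,\eta. \tag{12}
$$
In particular $\Phi_2\lesssim\eta$.

*Third term.* Keep $h=k_1/16$, and let $J=\{j\in[p]:\sigma_j\le1/32\}$. Taking $b=\mathbf 1_J$ in (9) gives $|J|/8\le\frac{15}8\sqrt{k_2|J|}$, so $|J|\le225k_2$. By (7) and monotonicity of $a$,
$$
\sum_{j>225k_2}a_j^2\le\sum_{j\notin J}a_j^2\le(320\eta)^2 .
$$
The left side of (12) is at least $\lfloor k_2\rfloor a_{\lfloor k_2\rfloor}$. Hence
$$
\sum_{k_2<j\le225k_2}a_j^2\le225k_2\,a_{\lfloor k_2\rfloor}^2\lesssim\eta^2 .
$$
Thus $\Phi_3\lesssim\eta$. ∎

### E.4 Lower Bound for Strongly Convex Functions

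Take $\ell(w;x)=-\langle a\circ x,w\rangle$ and $\psi=\frac\mu2\|\cdot\|_2^2$. This loss is convex, $a$-component-Lipschitz and $I$-component-smooth. Moreover,
$$
F(w)-F^*=\frac1{2\mu}\|\mu w-a\circ\bar x\|_2^2. \tag{13}
$$
Suppose that an algorithm has expected excess risk at most $g$ on every dataset. By Markov's inequality, the estimator $\hat x_j=\mu w^{priv}_j/a_j$ satisfies the hypothesis of Proposition E.1 with $\eta^2=200\mu g$. Hence $g\gtrsim\underline\Phi^2/\mu$. ∎

### E.5 Lower Bound for Convex Functions

The condition $R_M\le R$ will restrict us to datasets with small mean. We obtain such datasets by centering the data privately, using our own upper bound.

*Choice of weights.* Consider the three nonincreasing vectors
$$
a_{[1,k_0]},\qquad a_k\mathbf 1_{[1,k]},\qquad\big(\min\{a_j,a_{\lfloor k_1\rfloor}\}\big)_j,
$$
where $k\le k_1$ maximizes $k^{3/2}a_k$. Each such vector $b$ satisfies $b\le a$ and $\underline\Phi(b)=\Phi(b)$. One of the first two has $\Phi(b)=\underline\Phi_1(a)$, and the third has $\Phi(b)\ge\Phi_2(a)+\Phi_3(a)$. Choose one with $\Phi(b)\ge\underline\Phi(a)/2$. From now on, vectors are indexed by the support of $b$, and the loss ignores all other coordinates.

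*Private centering.* Apply part 2 of Theorem 3.2 to (13), with weights $b$, $\mu=1$, starting point $0$ and radius $\|b\|_2$. Divide the output entrywise by $b$ and clip it to $[-1,1]$. By Markov's inequality, this gives an $(\epsilon,\delta)$-DP estimator $\tilde x$ with
$$
\Pr\big[\|b\circ(\tilde x-\bar x)\|_2>C_1\Phi(b)\big]\le1/200 \tag{14}
$$
for a universal constant $C_1$. Both $\Phi$ and $\underline\Phi$ are homogeneous. After scaling $b$ down if necessary, we may therefore assume that $\varphi=\Phi(b)$ satisfies
$$
\min\{\underline\Phi(a)/2,\ R/C_1\}\le\varphi\le R/C_1 .
$$

*The loss.* Let $\lambda=C_1\varphi/R\le1$. Let $H_j$ be the Huber function with $H_j(0)=0$ whose derivative $H_j'(u)$ is the projection of $\lambda u$ onto $[-b_j/2,b_j/2]$. Define
$$
\ell(w;x)=\sum_jH_j(w_j)-\tfrac12\langle b\circ x,w\rangle .
$$
This loss is convex and $b$-component-Lipschitz, and its gradient is $\lambda$-Lipschitz. It thus belongs to the required class.

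The point $w^*=b\circ\bar x/(2\lambda)$ minimizes $f$. Call a dataset *admissible* if $\|b\circ\bar x\|_2\le C_1\varphi$. An admissible dataset has $\|w^*\|_2\le R$ and $f(0)-f(w^*)\le\lambda R^2/2$, so $R_M\le R$.

*The reduction.* Suppose that an $(\epsilon,\delta)$-DP algorithm has expected excess risk at most $g$ on all admissible datasets. Given an arbitrary dataset, compute $\tilde x$. Then run the algorithm on the records $(x_i-\tilde x)/2$, whose entries lie in $[-1,1]$. Let $w$ be its output and $\tilde f$ the empirical loss on these records. Set
$$
\hat x_j=\tilde x_j+4H_j'(w_j)/b_j .
$$
By composition, $\hat x$ is $(2\epsilon,2\delta)$-DP. Direct substitution gives $b\circ(\hat x-\bar x)=4\nabla\tilde f(w)$. Since $\nabla\tilde f$ is $\lambda$-Lipschitz,
$$
\|b\circ(\hat x-\bar x)\|_2^2\le32\lambda\big(\tilde f(w)-\min\tilde f\big).
$$
By (14), the centered dataset is admissible except with probability $1/200$. When it is admissible, the excess risk is at most $200g$ except with probability $1/200$. Proposition E.1 therefore applies with weights $b$ and $\eta^2=6400\lambda g$. Since $\underline\Phi(b)=\varphi$, it gives
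$$
g\gtrsim\frac{\varphi^2}\lambda=\frac{R\varphi}{C_1}\gtrsim\min\{R\,\underline\Phi(a),\,R^2\}.\qquad∎
$$

## Appendix F. Proof of Proposition 5.1

We use Theorem 3 of Fercoq and Richtárik (2015). Let $f$ be convex and $I$-component-smooth, and let $\Psi_t$ be convex and separable. Their method APPROX, run with one uniformly chosen coordinate per iteration from $x^0\in\operatorname{dom}\Psi_t$, satisfies
$$
\mathbb E[F_t(x^k)-F_t(v^t)]\le\frac{4p^2}{(k-1+2p)^2}\Big[\Big(1-\frac1p\Big)\big(F_t(x^0)-F_t(v^t)\big)+\frac12\|x^0-v^t\|_2^2\Big].
$$
Since $A_t\succeq I$, the bracket is at most $(1+1/\lambda)(F_t(x^0)-F_t(v^t))$. A run of $\lceil4p\sqrt{1+1/\lambda}\rceil$ iterations thus divides the expected gap by at least four. We chain such runs, as in Fercoq and Qu (2020), starting from the minimizer of $\Psi_t$. By Lemma A.1, the initial gap is at most $s_t^2/(2\lambda)$.

Privacy requires the tolerance to hold with certainty, so we certify it. At the end point $x$ of each run, compute
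$$
x^+=\operatorname{prox}_{\Psi_t}(x-\nabla f(x)),\qquad g=x-x^++\nabla f(x^+)-\nabla f(x)\in\partial F_t(x^+).
$$
This costs $2p$ partial derivatives. If $\|g\|_2\le s_t/n$, stop and return $\tilde v^t=x^+$. Strong convexity gives
$$
\lambda\|x^+-v^t\|_{A_t}^2\le\langle g,x^+-v^t\rangle\le\|g\|_2\|x^+-v^t\|_{A_t},
$$
so the returned point is within $s_t/(\lambda n)=\Delta_t/4$ of $v^t$.

It remains to bound the number of runs. The proximal gradient step satisfies $F_t(x^+)\le F_t(x)-\frac12\|x-x^+\|_2^2$, and $\nabla f$ is $1$-Lipschitz. Hence
$$
\|g\|_2^2\le4\|x-x^+\|_2^2\le8\big(F_t(x)-F_t(v^t)\big).
$$
By Markov's inequality, more than $i$ runs are needed with probability at most $4^{1-i}n^2/\lambda$. The solver therefore stops almost surely, after $O(\log(2+n^2/\lambda))$ runs in expectation. Summing over the $QT$ stages proves the proposition. ∎
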